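# Finitely Many Exact Solves in Sensitivity-Assisted ADMM for Degenerate Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity-assisted ADMM (sADMM) replaces the workers' nonlinear programs by linear solves along their solution manifolds. With local constraints, one variant returns to the exact solver whenever the active set changes. This paper asks whether these returns ever stop when the solution is not strictly complementary. For real-analytic losses and constraints, under linear independence and second-order conditions, we prove that they stop whenever the penalty lies outside the interval $[\mu,L]$ of worker curvatures. The active set of ADMM, weakly active constraints included, is then eventually constant. For every penalty strictly inside the interval, there is a problem on which a positive fraction of the iterations need exact solves. Analyticity cannot be weakened to infinite differentiability in the active-set result.

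## 1 Introduction

In distributed learning by the alternating direction method of multipliers (ADMM), each worker solves a long sequence of nearby nonlinear programs. Krishnamoorthy and Kungurtsev [1] proposed to follow their solutions with a tangential predictor and Newton correctors. Local constraints put kinks in the solution manifold, which the predictor cannot follow. One remedy in [1, Sec. 5.1] is to solve exactly whenever the active set changes. This pays off only if such changes die out.

Under strict complementarity, which [1] assumes, the iterates converge to a point away from the kinks. Otherwise they converge to a kink, and might cross it infinitely often. *Does the exact solver ever become unnecessary in that case?*

Linearization cannot answer this for a nonlinear program. The linearized iterates may lie exactly on a kink, so that terms of arbitrarily high order decide the active set. Those terms depend in turn on the active sets visited.

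**Related work.** The local behaviour of ADMM at nondegenerate solutions is described by Boley [2] and by Liang, Fadili and Peyré [3]. Without nondegeneracy, Fadili, Malick and Peyré [4] confine the late iterates between two strata. Díaz, Izquierdo Lehmann, Lu and Yang [5] bound the time needed to identify the inactive and the strongly active constraints. Both results allow the weakly active constraints to switch forever. Poon and Liang [6] showed, under nondegeneracy and with one smooth block, that a large penalty gives linearized ADMM a real spectrum, whereas other cases can produce spirals.

We use the known view of splitting methods as descent methods on an envelope [7], and the descent inequality of the difference-of-convex algorithm [8]. The plan of first obtaining an asymptotic expansion and then excluding flat remainders comes from Dulac's problem on limit cycles [9].

**Main contribution.** We prove that the weakly active constraints also settle, for analytic losses and curved constraints, if $\rho\notin[\mu,L]$. An implementable sADMM then makes finitely many exact solves (Theorem 1). The main step is an expansion to all orders, resonant terms included, obtained without knowing which active sets are visited (Lemma 5). Theorem 2 covers nonconvex workers, and Theorem 3 shows that the interval is sharp up to its endpoints.

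## 2 Problem formulation

For $N\ge2$ workers and $x_i\in\mathbb R^n$, consider

$$
\min\; h(x_0)+\sum_{i=1}^N\Big[J_i(x_i)+\sum_j\phi_{ij}(g_{ij}(x_i))\Big]\quad\text{s.t.}\quad x_i=x_0 . \tag{1}
$$

The functions $J_i$ and $g_{ij}$ are real analytic. Each $\phi_{ij}:\mathbb R\to\mathbb R\cup\{\infty\}$ is closed, convex and piecewise linear-quadratic. The indicator of $(-\infty,0]$ gives the constraint $g_{ij}\le0$. Other choices give hinge losses, Huber losses and quadratic penalties. The regularizer is $h=\sum_j\phi_{0j}\circ g_{0j}$, where $g_{0j}$ is the $j$th coordinate, so the $\ell_1$ and ridge penalties are included.

The graph $\Gamma_{ij}$ of $\partial\phi_{ij}$ is a polygonal line with finitely many edges, whose slopes lie in $[0,\infty]$. With the worker step written as its KKT system, ADMM reads

$$
x_0^k=\arg\min_{x_0}\;h(x_0)+\frac\rho2\sum_i\|x_i^{k-1}+\lambda_i^{k-1}/\rho-x_0\|^2, \tag{2a}
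$$

$$
\begin{gathered}
\nabla J_i(x_i^k)+\sum_jw_{ij}^k\nabla g_{ij}(x_i^k)+\lambda_i^{k-1}+\rho(x_i^k-x_0^k)=0,\\
g_{ij}(x_i^k)=s_{ij}^k,\qquad (s_{ij}^k,w_{ij}^k)\in\Gamma_{ij},
\end{gathered}\tag{2b}
$$

$$
\lambda_i^k=\lambda_i^{k-1}+\rho(x_i^k-x_0^k). \tag{2c}
$$

The optimality condition of (2a) likewise gives pairs $(s_{0j}^k,w_{0j}^k)\in\Gamma_{0j}$.

The *active set* lists the vertex or open edge that contains each pair. For a constraint, it distinguishes inactive, active with zero multiplier, and active with positive multiplier. A KKT point is a fixed point of (2). It is strictly complementary if none of its pairs is a vertex.

## 3 Sensitivity-assisted ADMM with active-set switching

A *branch* is a choice of one edge of each $\Gamma_{ij}$. Replacing each $\Gamma_{ij}$ by the line through its chosen edge turns (2b) into a square analytic system, the *branch equations*. The predictor and correctors of [1] apply to this system, with parameter $(x_0^k,\lambda_i^{k-1})$.

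We give the switching rule of [1] explicit, vanishing tolerances.

> **Algorithm 1.** Put $D_k=1/k!$. Iteration $1$ uses exact solves, which also fix the initial working branch. For $k=2,3,\dots$:
>
> 1. Compute $x_0^k$ by (2a).
> 2. Each worker takes a predictor step on its working branch. It then takes at most $k$ Newton correctors, stopping once the residual is at most $D_{k+1}$.
> 3. A trial is accepted if it reaches this residual and each pair is within $D_k$ of its working edge.
> 4. If any trial is rejected, all workers solve (2b) exactly and choose working edges that contain the new pairs.
> 5. Update $\lambda^k$ by (2c).

All workers join in Step 4 because a synchronous iteration must wait for one exact solve anyway.

## 4 Convergence properties

Fix a KKT point with primal part $x^*$. From now on, branches use only edges that contain its pairs. Let $q_{ij}$ be the slopes of a branch, and put

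$$
H_i=\nabla^2\Big(J_i+\sum_jw_{ij}^*g_{ij}\Big)(x^*),\qquad
\mathcal H_i=H_i+\sum_{j:\,q_{ij}<\infty}q_{ij}\nabla g_{ij}(x^*)\nabla g_{ij}(x^*)^{\mathsf T}.
$$

Restrict the form $\mathcal H_i$ to the subspace orthogonal to the gradients with $q_{ij}=\infty$, and assign it the eigenvalue $\infty$ on the orthogonal complement. Let $\mu$ and $L$ be the smallest and largest eigenvalues over all workers and branches.

**Assumption 1.**

1. The gradients $\nabla g_{ij}(x^*)$, $i\ge0$, whose pairs lie on a closed vertical edge are linearly independent.
2. $\mu>0$.
3. $0<\rho<\mu$ or $\rho>L$.

For inequality constraints, the first two items are the linear independence constraint qualification and a strong second-order condition for each worker.

A *run* is a sequence converging to the KKT point that satisfies (2) for large $k$, except that the two equations in (2b) may have residuals of norm $\varepsilon_k=O(D_k)$. It is *exact* if $\varepsilon_k=0$. A convergent sequence from Algorithm 1 is a run once each pair is moved to the nearest point of its working edge. This does not alter $x$ or $\lambda$.

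All variables are now measured from their limits. The letters $c,C$ denote positive constants.

**Definition 1.** The *growth rate* of a sequence is $\operatorname{gr}(r)=\limsup\|r_k\|^{1/k}$. The sequence is *flat* if this is zero. An *exponential polynomial* is a finite sum of terms $uk^j\nu^k$ with integers $j\ge0$ and *bases* $\nu>0$. A sequence is *expandable to order* $\theta$ if it differs from an exponential polynomial by a sequence of growth rate at most $\theta$.

A scalar exponential polynomial eventually has constant sign. Hence continuous piecewise linear maps preserve expandability.

**Definition 2.** Two $C^1$ functions $\gamma(y,\pi)$ and $\alpha(y,\pi)$ are *admissible* if, on each cell of a finite arrangement of hyperplanes through the origin, they are quadratic forms with positive definite Hessians in $y$. Their recursion, with forcing $\pi_k$, is

$$
\nabla_y\gamma(y_{k+1},\pi_k)=\nabla_y\alpha(y_k,\pi_k). \tag{3}
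$$

Stack the workers' variables, and put $v_k=x^k-\lambda^k/\rho$ and $y_k=x^k+\lambda^k/\rho$. Let $X_k$ collect the worker variables of iteration $k$ and the master variables of iteration $k+1$.

**Lemma 1.** *Under Assumption 1 there are admissible $\gamma,\alpha$ and an analytic map $\mathcal R(X)=O(\|X\|^2)$ such that every run eventually satisfies (3), with*

$$
\pi_k=(\beta_k,\beta_{k+1}),\qquad \beta_k=\mathcal R(X_k)+O(\varepsilon_k).
$$

*Moreover:*

1. *$X_k$ is a continuous piecewise linear function of $(y_k,\beta_k)$.*
2. *$\alpha(y,0)\le\kappa\gamma(y,0)$ for some $\kappa<1$.*
3. *The equations of every branch are nonsingular at the limit. They define analytic maps $X_k=X(v_k)$ and $v_{k+1}=T(v_k)$, and the eigenvalues of $T'(0)$ lie in $(0,1)$.*

*Proof.* Near the limit, $\Gamma_{ij}$ consists of two rays. They form the subdifferential graph of a convex function $\hat\phi_{ij}$, which is quadratic or infinite on each open half-line.

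Let $H=\operatorname{diag}(H_i)$, and let $B$ be the Jacobian of the workers' $g_{ij}$ at the limit. Collect the Taylor remainders and residuals of (2b) in $\beta=(a,b)$. Then (2b) and (2c) give the KKT system of

$$
e(v,\beta)=\min_x\;\tfrac12x^{\mathsf T}Hx-a^{\mathsf T}x+\hat\phi(Bx+b)+\tfrac\rho2\|x-v\|^2 ,
$$

where $\hat\phi$ is the separable sum of the workers' $\hat\phi_{ij}$.

On its polyhedral domain, the objective is $C^1$ and piecewise quadratic, with curvature at least $\mu+\rho$. By linear independence, the problem is always feasible and its multipliers are unique. The KKT solution is therefore a continuous piecewise linear function of $(v,\beta)$. The value $e$ is $C^1$, with gradient $(\rho(v-x),-x,w)$. The same two conditions make each branch system nonsingular.

Now $y=2x-v=\nabla_v\psi$, where $\psi=\frac12\|v\|^2-2e/\rho$. On a branch, the eigenvalues of $\nabla_v^2\psi$ are $(\rho-\vartheta)/(\rho+\vartheta)$, where $\vartheta$ ranges over those of the $\mathcal H_i$ and $\vartheta=\infty$ gives $-1$. By Assumption 1.3, they all have one sign $\sigma\in\{-1,1\}$. Hence

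$$
\gamma_0(y,\beta)=\max_v\;\sigma\big(y^{\mathsf T}v-\psi(v,\beta)\big)
$$

is $C^1$ and piecewise quadratic, with $\nabla_y\gamma_0=\sigma v$. Its Hessians in $y$ satisfy $G\succeq I$. Since $\mu>0$, the equation $Gy=y$ forces each block $y_i$ into the span of the gradients with $q_{ij}=\infty$.

The master map $y\mapsto2(x_0,\dots,x_0)-y$ is the gradient of a piecewise quadratic $\varsigma$ with Hessians $\Sigma=2K-I$. Here $K$ averages the blocks and multiplies coordinate $j$ by $N\rho/(N\rho+q_{0j})$. Thus $-I\preceq\Sigma\preceq I$. As in [10], the iteration (2) gives

$$
v_{k+1}=\tfrac12\big(v_k+\nabla\varsigma(y_k)\big). \tag{4}
$$

This is (3) with $\gamma(y,\beta,\beta')=\gamma_0(y,\beta')$ and $\alpha(y,\beta,\beta')=\frac12\gamma_0(y,\beta)+\frac\sigma2\varsigma(y)$.

We claim that $G\pm\Sigma\succ0$. A null vector would satisfy $Gy=y$ and $\Sigma y=\pm y$. If $\Sigma y=y$, all its blocks are equal. If $\Sigma y=-y$, their sum lies in the span of the coordinate vectors with $q_{0j}=\infty$. In both cases, linear independence and $N\ge2$ give $y=0$.

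So $A=\frac12(G+\sigma\Sigma)$ satisfies $0\prec A\prec G$. This gives admissibility and item 2. Item 3 follows from $T'(0)=AG^{-1}$. ∎

**Lemma 2.** *Every run has $\operatorname{gr}(X)<1$. If $\bar X$ is an exact run and $X-\bar X$ is flat, then for large $k$*

$$
\|X_k-\bar X_k\|\le\sum_{j\ge0}C^{j+1}\varepsilon_{k+j}. \tag{5}
$$

*Proof.* Let $\Delta$ denote the difference from any exact run. Item 1 of Lemma 1 and $\mathcal R'(0)=0$ give

$$
\|\Delta\beta_k\|\le o(1)\|\Delta y_k\|+C\varepsilon_k .
$$

First compare with the zero run. At $\pi=0$, homogeneity and convexity give

$$
\nabla\gamma(y')^{\mathsf T}y'=2\gamma(y'),\qquad
\nabla\alpha(y)^{\mathsf T}y'\le\alpha(y)+\alpha(y').
$$

Multiplying (3) by $y_{k+1}$ therefore yields

$$
\gamma(y_{k+1},0)\le\Big(\frac{\kappa}{2-\kappa}+o(1)\Big)\gamma(y_k,0)+O(D_k).
$$

This proves the first claim.

For the second, strong convexity of $\alpha$ in (3) gives $\|\Delta y_k\|\le C(\|\Delta y_{k+1}\|+\varepsilon_k+\varepsilon_{k+1})$. Iterate this and use $C^j\|\Delta y_{k+j}\|\to0$. ∎

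The next three lemmas concern arbitrary admissible functions.

**Lemma 3.** *Fix $\pi$ and put $\Phi=\gamma(\cdot,\pi)-\alpha(\cdot,\pi)$. There is $\eta>0$ with the following property. Let*

$$
\|\nabla_y\gamma(z_{k+1},\pi)-\nabla_y\alpha(z_k,\pi)\|\le f_k,\qquad \delta_k=\|z_{k+1}-z_k\|,
$$

*and assume one of:*

- *(H1) $\pi=0$ and $\operatorname{gr}(z)\le1$;*
- *(H2) $f_k\to0$ and $z_k=o(k)$.*

*Under (H2), $\delta_k\to0$. Under either hypothesis, if $|f_{k+1}/f_k-1|\le\eta$ for large $k$, then for some constant $\Phi_*$*

$$
\delta_k^2+|\Phi(z_k)-\Phi_*|=O(f_k^2).
$$

*Proof.* Strong convexity of $\gamma$, convexity of $\alpha$ and Young's inequality give

$$
\Phi(z_{k+1})\le\Phi(z_k)-c\delta_k^2+Cf_k^2,\qquad \|\nabla\Phi(z_k)\|\le C\delta_k+f_k. \tag{6}
$$

Each quadratic piece of $\Phi$, extended to the whole space, is of one of two kinds. Either its gradient is bounded away from zero, or it has a single critical value $\Phi_*$ and satisfies

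$$
|\Phi-\Phi_*|\le C\|\nabla\Phi\|^2. \tag{7}
$$

Under (H1), every piece satisfies (7) with $\Phi_*=0$. So $E_k=\Phi(z_k)-\Phi_*$ obeys $E_{k+1}\le E_k-c|E_k|+Cf_k^2$ with $0<c<1$. In particular,

$$
E_{k+1}\le(1-c)E_k+Cf_k^2,\qquad E_k\ge\frac{E_{k+1}-Cf_k^2}{1+c}.
$$

Choose $\eta$ with $(1-\eta)^2>1-c$ and $(1+\eta)^2<1+c$. Iterating the first inequality gives $E_k\le Cf_k^2$. Iterating the second to infinity gives $E_k\ge-Cf_k^2$, because $\operatorname{gr}(E)\le1$. Then (6) bounds $\delta_k$.

Under (H2), first regard $\pi$ as a bounded error and apply the case just proved. This gives $(\gamma-\alpha)(z_k,0)=O(1)$, and hence $\Phi(z_k)=O(1+\|z_k\|)=o(k)$.

Let $\mathcal C$ be the finite set of critical values of the pieces. By (6) and the two kinds of pieces,

$$
\Phi(z_{k+1})\le\Phi(z_k)-c\min\{1,\operatorname{dist}(\Phi(z_k),\mathcal C)\}+o(1).
$$

Every level outside $\mathcal C$ is therefore crossed upward only finitely often. So $\Phi(z_k)$ has a limit $\Phi_*$, possibly infinite. A limit outside $\mathcal C$ would force a fixed decrease at every late step, contradicting $\Phi(z_k)=o(k)$.

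Now (6) gives $\delta_k\to0$ and $\nabla\Phi(z_k)\to0$. Eventually only pieces with critical value $\Phi_*$ are visited, so (7) holds and the argument for (H1) applies. ∎

Powers of $k$ arise when a nonlinear term resonates with an eigenvalue. The next lemma handles them.

**Lemma 4.** *Let (3) hold with $\pi_k=k^d(\pi'+\pi''/k+O(k^{-2}))$ for an integer $d\ge1$. If $y_k=o(k^{d+1})$, then $z_k=y_k/k^d$ converges.*

*Proof.* With $t=1/k$, homogeneity gives

$$
\nabla_y\gamma\big((1+t)^dz_{k+1},\pi'+t\pi''\big)=\nabla_y\alpha(z_k,\pi'+t\pi'')+O(t^2). \tag{8}
$$

Define

$$
\Phi(z,t)=(1+t)^{-d}\gamma\big((1+t)^dz,\pi'+t\pi''\big)-\alpha(z,\pi'+t\pi'').
$$

By (8), $\|z_{k+1}\|\le C(1+\|z_k\|)$. Thus (H2) holds at $\pi'$ with $f_k=C(1+\|z_k\|)/k$. Lemma 3 gives $\delta_k\to0$, hence $f_{k+1}/f_k\to1$, and then

$$
\delta_k=O(f_k),\qquad E_k:=\Phi(z_k,0)-\Phi_*=O(f_k^2).
$$

Put $U(z,t)=\int_0^1\partial_t\Phi(z,\tau t)\,d\tau$. The gradients of $\gamma$ and $\alpha$ are Lipschitz, so $U$ is Lipschitz in $t$ with constant $C(1+\|z\|^2)$. By strong convexity,

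$$
U(z,0)=d\big(z^{\mathsf T}\nabla_y\gamma(z,\pi')-\gamma(z,\pi')\big)+O(1+\|z\|)\ge c\|z\|^2-C.
$$

For large $k$, it follows that

$$
W_k:=k\big(\Phi(z_k,1/k)-\Phi_*\big)=kE_k+U(z_k,1/k)\ge c\|z_k\|^2-C .
$$

By (8), the inequalities (6) hold for $\Phi(\cdot,1/k)$ with error $O(k^{-2})$ and uniform constants. Consequently

$$
W_{k+1}=k\big(\Phi(z_{k+1},1/k)-\Phi_*\big)+E_{k+1}+O(f_k^2)\le W_k-ck\delta_k^2+Cf_k^2 .
$$

Since $f_k^2\le C(C+W_k)/k^2$, the sequence $W_k$ is bounded. Hence $z_k$ is bounded, $\delta_k=O(1/k)$, and $\sum k\delta_k^2<\infty$.

On each pair of pieces, $\nabla_z\Phi$ equals $((1+t)^dG-A)z$ plus an affine function of $t$. Simultaneous diagonalization of $G$ and $A$ shows that this matrix has an inverse of norm $O(1/t)$ as $t\downarrow0$. Let $\zeta(t)$ be the zero of this expression, a rational function of $t$. For the pieces met at step $k$,

$$
\|z_k-\zeta(1/k)\|\le C(k\delta_k+1/k).
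$$

If these pieces are met infinitely often, then $\zeta$ has no pole at $0$. So there is a finite set $Z$ with $\operatorname{dist}(z_k,Z)\le C(k\delta_k+1/k)$, and

$$
\sum_k\operatorname{dist}(z_k,Z)^2/k<\infty .
$$

A distance of at least $\epsilon$ at step $k$ stays above $\epsilon/2$ for $c\epsilon k$ steps, and so adds a fixed amount to this sum. The distance therefore tends to zero. Since $\delta_k\to0$, the sequence converges to one point of $Z$. ∎

**Lemma 5.** *Let a bounded sequence $y$ satisfy (3). If $\pi$ is expandable to order $\theta>0$, then so is $y$.*

*Proof.* *Subtracting a partial expansion.* Let $p$ be an exponential polynomial with $r=y-p=o(\omega)$, where $\omega_k=k^j\nu^k$ and $\nu>\theta$. We claim that $r$ eventually satisfies an admissible recursion whose forcing is $o(\omega)$ and expandable to order $\theta$.

Let $P_k$ be the sum of those terms in the expansion of $(p_{k+1},\pi_k)$ that are not $o(\omega_k)$. Then

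$$
(y_{k+1},\pi_k)=P_k+(r_{k+1},0)+a_k,
$$

where $a=o(\omega)$ is expandable to order $\theta$.

Take a linear form defining a hyperplane of the arrangement. On $P_k$ it either vanishes identically, or eventually has fixed sign and modulus at least $c\omega_k$. Thus $P_k$ stays in one face, at distance at least $c\omega_k$ from every hyperplane not containing that face. For $\xi=o(\omega_k)$ we get

$$
\nabla\gamma(P_k+\xi)=\nabla\gamma(P_k)+\nabla\tilde\gamma(\xi),
$$

where $\tilde\gamma$ consists of the pieces adjacent to the face and does not depend on $k$.

Treat $\alpha$ in the same way, with $(y_k,\pi_k)=P_k'+(r_k,0)+b_k$. By (3), the exponential polynomial $\nabla_y\gamma(P_k)-\nabla_y\alpha(P_k')$ is $o(\omega_k)$. None of its terms is $o(\omega_k)$, so it vanishes. Hence

$$
\nabla_y\tilde\gamma\big((r_{k+1},0)+a_k\big)=\nabla_y\tilde\alpha\big((r_k,0)+b_k\big).
$$

This proves the claim, with forcing $(a,b)$.

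We may also divide a solution and its forcing by $\nu^k$. This replaces $\gamma(y,\pi)$ by $\nu^{-1}\gamma(\nu y,\pi)$ and preserves admissibility.

*Extracting one base.* Start with $p=0$, and suppose $\nu=\operatorname{gr}(y-p)>\theta$. Choose $\nu'>\nu$ so that $p$ and the expansion of $\pi$ have no base in $(\nu,\nu']$.

Subtraction with $\omega_k=(\nu')^k$ leaves a forcing that is $O(k^m\nu^k)$ for some integer $m\ge0$. Divide by $\nu^k$ and treat this forcing as an error. Lemma 3 under (H1) bounds the increments by $O(k^m)$, so $y_k-p_k=o(k^{m+2}\nu^k)$.

Suppose now that $y_k-p_k=o(k^{d+1}\nu^k)$. After subtraction and division by $\nu^k$, the forcing is a polynomial of degree at most $d$ plus a geometrically decaying sequence.

- If $d\ge1$, Lemma 4 gives $u$ with $y_k-p_k-uk^d\nu^k=o(k^d\nu^k)$. Add this term to $p$ and lower $d$ by one.
- If $d=0$, apply Lemma 3 under (H2) with $f_k=C\varrho^k$ and $\varrho<1$ close to $1$. The rescaled remainder converges geometrically to some $u$. Add $u\nu^k$ to $p$.

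In total we have added a term $Q(k)\nu^k$ with $Q$ a polynomial. The new remainder has growth rate below $\nu$, so $Q\ne0$.

*Termination.* Insert the new $p$ and the exponential polynomial of $\pi$ into (3). They eventually stay in fixed pieces, with Hessians $G$ and $A$, and the error has growth rate below $\nu$. Unless $\nu$ is a base of $\pi$, the leading coefficient $u$ of $Q$ must satisfy $\nu Gu=Au$.

So the strictly decreasing values of $\nu$ lie in a finite set. The procedure therefore ends, with $\operatorname{gr}(y-p)\le\theta$. ∎

**Lemma 6.** *Let $T$ be analytic, with $T(0)=0$ and all eigenvalues of $T'(0)$ in $(0,1)$. Let $\bar v_k\to0$ be an orbit, and let $\chi$ be real analytic at $0$. For large $k$, $\chi(\bar v_k)$ equals a finite or convergent series $\sum_lQ_l(k)\nu_l^k$, with polynomials $Q_l$ and $1\ge\nu_1>\nu_2>\dots>0$. Either it is eventually zero, or it is not flat and eventually has one strict sign.*

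*Proof.* We use the Poincaré–Dulac theorem (see [11, Appendix]). A germ of biholomorphism fixing $0$, with eigenvalues $\tau_i$ of modulus below one, is holomorphically conjugate to a triangular polynomial map

$$
z_i\mapsto\tau_iz_i+P_i(z_1,\dots,z_{i-1}),\qquad P_i(0)=0.
$$

By induction on $i$, its orbits are exponential polynomials whose bases are products of the $\tau_i$.

Hence $\chi(\bar v_k)$ is an absolutely convergent power series in finitely many terms $k^j\nu^k$, with bases at most some $\nu_0<1$. The part of degree at least $m$ has bases and growth rate at most $\nu_0^m$. Grouping by base therefore gives polynomial coefficients. If they all vanish, so does the sum. Otherwise the first nonzero group dominates. ∎

**Theorem 1.** *Let Assumption 1 hold at a KKT point, which need not be strictly complementary.*

**(a)** *If ADMM converges to this point, its active set is eventually constant. The late iterates are series as in Lemma 6, and every function analytic at the limit eventually has constant sign, possibly zero, along them.*

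**(b)** *If Algorithm 1 converges to this point, it converges linearly and makes only finitely many exact solves. Afterwards, iteration $k$ costs each worker at most $\log_2\log k+O(1)$ linear solves.*

*Proof.* *Expansion to all orders.* By Lemma 2, $\operatorname{gr}(X)\le\theta_0$ for some $\theta_0\in(0,1)$. Suppose $X$ is expandable to order $\theta\le\theta_0$, with exponential polynomial $P$.

Since $\mathcal R$ vanishes to second order, $\mathcal R(X_k)-\mathcal R(P_k)$ has growth rate at most $\theta_0\theta$. The same holds for a Taylor remainder of $\mathcal R(P_k)$ of high degree. Thus $\pi$ is expandable to order $\theta_0\theta$. By Lemma 5 so is $y$, and by Lemma 1 so is $X$. By induction, $X$ is expandable to every positive order.

*Choice of a branch.* For each pair whose limit is a vertex, put $m_k=s^k+w^k$. This is positive on one adjacent edge and negative on the other, and its modulus is comparable to the distance from the vertex. By the expansions, either $m$ is flat, or it has a leading term and eventually one strict sign.

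In the second case, choose the edge with that sign. In the first, choose either edge. The run satisfies the equations of this branch up to flat errors. By nonsingularity, $v_{k+1}-T(v_k)$ and $X_k-X(v_k)$ are flat.

*A nearby exact run.* The local inverse of $T$ is Lipschitz. By induction on $j$, for large $k$ the points $T^{-j}(v_{k+j})$ stay near $0$, and consecutive ones differ by at most

$$
C^{j+1}\|v_{k+j+1}-T(v_{k+j})\|.
$$

Their limits $\bar v_k$ form an orbit of $T$, and $\bar v-v$ is flat. Put $\bar X_k=X(\bar v_k)$.

If $m$ is not flat, its counterpart $\bar m$ has the same eventual sign. If $m$ is flat, then so is $\bar m$, which is eventually zero by Lemma 6. All pairs of $\bar X_k$ therefore lie on the true graphs $\Gamma_{ij}$. Thus $\bar X$ is an exact run whose active set is eventually constant, and (5) applies.

*Part (a).* Here $\varepsilon_k=0$, so (5) gives $X_k=\bar X_k$ for large $k$. The remaining claims are Lemma 6.

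*Part (b).* Linear convergence is Lemma 2. For large $k$, the working edges contain the limit pairs. They also agree with the edges chosen above whenever $m$ is not flat. Hence they contain the worker pairs of $\bar X_k$.

The predicted point is within $O(\theta_1^k)$ of the solution of the working branch equations, for some $\theta_1<1$. Newton's method converges quadratically there. It reaches the residual $1/(k+1)!$ within $\log_2\log k+O(1)$ steps.

Suppose exact solves occur at a large iteration $k$. Then $\varepsilon_k=0$, and (5) gives $\|v_k-\bar v_k\|=O(D_{k+1})$. The blocks of $v_k$ equal $x_0^k-\lambda_i^{k-1}/\rho$, so the trials used this same parameter. Each trial was therefore within $O(D_{k+1})$ of the corresponding part of $\bar X_k$.

Since $D_{k+1}/D_k\to0$, every trial pair was within $D_k$ of its working edge. All trials were accepted, a contradiction. ∎

## 5 Implementation aspects

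### 5.1 Nonconvex workers

Losses such as those of sigmoid networks can have $\mu\le0$. Relaxation [10] covers this case. Replace $x_0^k$ in (2b) and (2c) by $2\tau x_0^k+(1-2\tau)x_i^{k-1}$, so that $\tau=\frac12$ is standard ADMM.

**Theorem 2.** *In place of Assumption 1, suppose that $-\rho<\mu\le L<\rho$ and $0<\tau<(\rho+\mu)/(2\rho)$. Suppose also that, on every branch, $\sum_i\mathcal H_i+\operatorname{diag}(q_{0j})$ is positive definite on the coordinates with $q_{0j}<\infty$. Then Theorem 1 holds for the relaxed iterations.*

*Proof.* Only Lemma 1 needs checking. The workers have no vertical edges, their models are strongly convex, and $\sigma=1$. Equation (4) becomes $v_{k+1}=(1-\tau)v_k+\tau\nabla\varsigma(y_k)$, so $A=(1-\tau)G+\tau\Sigma$. It suffices to show $0\prec A\prec G$.

The first inequality follows from $G\succeq\frac{\rho+\mu}{\rho-\mu}I$, $\Sigma\succeq-I$ and the bound on $\tau$. For the second, put $\mathcal H=\operatorname{diag}(\mathcal H_i)$. Then

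$$
G-A=2\tau\big((I-\mathcal H/\rho)^{-1}-K\big).
$$

This is positive definite exactly when $K^\dagger-I+\mathcal H/\rho$ is positive definite on the range of $K$, where $K^\dagger$ is the pseudoinverse. At a vector $(u,\dots,u)$ in that range, this form equals

$$
\rho^{-1}\Big(\sum_iu^{\mathsf T}\mathcal H_iu+\sum_{j:\,q_{0j}<\infty}q_{0j}u_j^2\Big),
$$

which is positive for $u\ne0$ by hypothesis. ∎

### 5.2 Choice of the penalty

An active hard constraint at a worker gives $L=\infty$, so Theorem 1 then requires $\rho<\mu$. For Huber losses and quadratic penalties, $L$ is finite and large penalties also work. The choice $\rho=\sqrt{\mu L}$, which optimizes the worst-case linear rate [12], lies inside the excluded interval.

## 6 Examples

### 6.1 Penalties inside the interval

**Theorem 3.** *For all $0<\mu<\rho<L\le\infty$, there is a convex problem with two scalar workers and curvature range $[\mu,L]$ that satisfies items 1 and 2 of Assumption 1 and has the following properties. ADMM changes its active set in a positive fraction of the iterations whenever $v_1\ne0$. Algorithm 1 makes exact solves in a positive fraction of the iterations whenever $\|v_1\|$ is large enough.*

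*Proof.* Choose $\vartheta\in(\rho,L)$, and take $h=0$, $J_1=\frac\mu2x^2$ and $J_2=\frac\vartheta2x^2$. Give worker 2 the term $\frac{L-\vartheta}2\max(x,0)^2$, or the constraint $x\le0$ if $L=\infty$. With $v=(u_1,u_2)$, equation (4) reads

$$
v^+=\tfrac12(u_1-b_2u_2,\;u_2+b_1u_1),\qquad b_1=\frac{\rho-\mu}{\rho+\mu}.
$$

Here $b_2=\frac{\vartheta-\rho}{\vartheta+\rho}$ for $u_2<0$ and $b_2=\frac{L-\rho}{L+\rho}$ for $u_2>0$. All these coefficients lie in $(0,1]$. Therefore

$$
\det(v,v^+)=\tfrac12(b_1u_1^2+b_2u_2^2)\ge c\|v\|^2,\qquad v^{\mathsf T}v^+\ge\tfrac14\|v\|^2,\qquad \|v^+\|\le\|v\|.
$$

Every step turns $v$ counterclockwise by an angle in $[c,\pi/2)$. The sign of $u_2$ determines the active set, and it changes at bounded intervals.

Algorithm 1 perturbs each step by $O(D_k)$. Hence $\|v_{k+1}\|\ge\frac14\|v_k\|-CD_k$, which gives $\|v_k\|\ge c4^{-k}$ if $\|v_1\|$ is large. The perturbations are then $o(\|v_k\|)$, and the rotation persists.

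Each late half-turn contains an iterate with $|u_2|\ge\|v_k\|/2$. Its pair is farther than $D_k$ from the opposite edge. The working edge must therefore change at bounded intervals, and each change needs an exact solve. ∎

### 6.2 Large penalties with hard constraints

A penalty that dominates the Hessians of the losses, as in [1], does not prevent endless switching. Let $x=(\xi,\zeta)$, $\rho\ge4\mu$ and $h=\rho\zeta^2$.

- Worker 1 has loss $\frac\mu2\|x\|^2-\xi$ and the strongly active constraint $\xi\le0$.
- Worker 2 has loss $\frac\mu2\|x\|^2$ and the weakly active constraint $\zeta\le\epsilon\xi$.

Near the solution, (4) has two linear pieces. They are selected by the sign of $\ell(v)=v_{2,\zeta}-\epsilon v_{2,\xi}$. Put $b=(\rho-\mu)/(\rho+\mu)\ge0.6$.

For $\epsilon=0$, the coordinates decouple. The $\xi$-block has eigenvalues $\frac12(1\pm\mathrm i\sqrt b)$, so it scales a suitable norm by $\frac12\sqrt{1+b}>0.63$. In the $\zeta$-block, the mean $\bar u$ and half-difference $u$ of the two entries satisfy

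$$
\bar u^+=\bar u/2,\qquad |u^+|\le0.6|u|+|\bar u|/2 .
$$

This block contracts the norm $|u|+5|\bar u|$ by the factor $0.6$.

For small $\epsilon>0$, the cone $\|v_\zeta\|\le\|v_\xi\|$ in these norms is thus invariant, and its nonzero orbits have growth rate at least $0.62$. Each piece has a nonreal pair of eigenvalues of modulus above $0.62$. Its other eigenvalues have modulus below $0.61$. An orbit in the cone that stayed in one piece would be dominated by its rotating component.

The form $\ell$ does not vanish on that rotating plane. Otherwise the two pieces would agree there, so the plane would be the $\xi$-plane of the decoupled inactive piece, where $\ell\not\equiv0$. Hence $\ell(v_k)$ would take both signs infinitely often, a contradiction. The active set of ADMM therefore never settles from an open set of starting points.

### 6.3 Infinitely differentiable data

Take two workers with $J_i=\frac\mu2\|(\xi,\zeta)\|^2$, together with $h=0$ and $\rho<\mu$. Put $\nu=\rho/(\rho+\mu)$, and give worker 1 the $C^\infty$ constraint

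$$
\zeta\le e^{-1/\xi^2}\sin^2\big(\tfrac\pi2\log_\nu|\xi|\big),
$$

whose right side is $0$ at $\xi=0$. Assumption 1 holds.

From $x_i^0=(1,0)$ and $\lambda_i^0=-\mu x_i^0$, the unconstrained iterates are $(\nu^k,0)$. They are feasible, so they are also the constrained iterates. The constraint is active, with zero multiplier, exactly when $k$ is even. Thus Theorem 1(a) fails for $C^\infty$ data.

## 7 Conclusion

For analytic programs, sADMM does not need strict complementarity in order to stop calling the exact solver. Under the stated regularity conditions, it suffices that the penalty lie outside the workers' curvature range. No penalty strictly inside that range gives such a guarantee.

Theorems 1 and 2 take convergence as a hypothesis and give no bound on the time of the last exact solve. The endpoints $\rho\in\{\mu,L\}$ and linearly dependent active constraints remain open.
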